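# Unbiased Hierarchical Federated Learning over Unreliable Links: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) over wireless networks loses updates on both edge and backhaul links. Zhagypar et al. remove the resulting bias by dividing each received update by its success probability. They bound the convergence of this algorithm for non-convex losses through two coupled drift recursions. This paper replaces both recursions with one scalar inequality, $D\le(D+\delta)/2$, obtained by following the path of a device's model. The proof is self-contained, allows a larger learning rate, and gives smaller constants. One channel term appears in three different forms in the original paper. Our bound implies the form that its proof derives, as well as the squared form used later in that proof. The form printed in the theorem has a changed subscript, and we show that it is false in general. The same argument gives an $O(T^{-1/2})$ rate with no error floor.

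**Index Terms:** Hierarchical federated learning, unbiased aggregation, unreliable channels, non-convex optimization, UAVs.

## I. Introduction

Devices at the edge of a wireless network hold data that are costly or undesirable to move. Federated learning (FL) trains on these data in place and exchanges only models [2]. Hierarchical FL (HFL) adds a tier of edge servers, each of which combines the models of nearby devices several times before reporting to a base station (BS). Unmanned aerial vehicles (UAVs) suit this role because they can often reach devices over line-of-sight links.

Transmissions can fail at either tier, so averaging whatever arrives favors participants with good channels. Zhagypar, Kouzayha, ElSawy, Dahrouj, and Al-Naffouri [1] correct this by weighting each update with the inverse of its success probability. Their main guarantee, [1, Theorem 3], bounds the average squared gradient of the global loss. It charges heterogeneity between clusters to the global aggregation period, and heterogeneity within clusters only to the shorter local period. We give a short proof of that guarantee.

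### A. Related Work

For single-tier FL, it is standard to follow a virtual global model and bound its distance from the device models [3], [4]. Liu et al. [5] analyze HFL with heterogeneous data, with a bound that grows exponentially in the global period. Castiglia et al. [6] treat multi-level networks with identically distributed data.

The closest predecessor of [1] is the work of Wang et al. [7]. It introduces the upward and downward divergences and, for reliable links, obtains the dependence on the two periods described above. Its method is to insert a bound on the device-to-server drift into a bound on the server-to-global drift. The proof in [1] follows this plan: it splits each drift into four terms, solves two time-averaged recursions, and substitutes one solution into the other.

For unreliable links, Salehi and Hossain [8] analyze inverse-probability weights with one tier and strongly convex losses. Pervej et al. [9] use such weights on the lowest tier of a hierarchy, with a separate drift lemma for each tier. Their descent bound already has a channel term proportional to the learning rate. Jiang and Zhu [10] study the related problem of HFL with partial participation.

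We take the algorithm from [1], the divergence measures from [7], and the virtual model and descent step from the standard analysis [3], [4]. To use unbiasedness, we compare the virtual model with a nearby point that is independent of the current noise, in the spirit of perturbed iterate analysis [11]. Our contribution is the treatment of the hierarchy.

### B. Contributions and Organization

- We prove the convergence bound of [1] with one drift estimate in place of one per tier. There is no virtual UAV model, no device-to-UAV error, and no recursion over time.
- We resolve the three versions of the channel term in [1]. Two follow from our theorem. The printed one follows under an explicit condition on the channels and is false in general.
- We show that the error floor in these bounds can be removed by decreasing the learning rate.

Sections II and III describe the model and the algorithm. Section IV states the results, Section V gives the counterexample, and Section VI concludes. The Appendix contains the complete convergence proof.

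## II. System Model

### A. Network Model

The devices are partitioned into clusters $S_1,\dots,S_{N_u}$, one per UAV. Device $k$ has a loss $F_k$ and a weight $p_k>0$, where $\sum_kp_k=1$. With $\bar p_u=\sum_{k\in S_u}p_k$, the UAV and global losses are

$$
f_u=\sum_{k\in S_u}\frac{p_k}{\bar p_u}F_k,\qquad f=\sum_u\bar p_uf_u. \tag{1}
$$

The factor $1/\bar p_u$ is missing from [1, Eq. (10)], but is used in the algorithm and proof there. We write $f^*=\inf f>-\infty$. No convexity is assumed.

### B. Channel Model

At a local aggregation, the update of device $k$ reaches its UAV with probability $\mathcal P_k^{\rm edge}$. At a global aggregation, the update of UAV $u$ reaches the BS with probability $\mathcal P_u^{\rm back}$. These probabilities are computed in [1] by stochastic geometry. The convergence theorem uses only their values, so we allow any values in $(0,1]$.

Each round of local aggregations produces a vector of edge success indicators, and each global aggregation produces a vector of backhaul success indicators. These vectors are mutually independent. This independence is implicit in [1], whose proof factors joint moments of edge indicators, backhaul indicators, and gradients. Entries of the same vector may be arbitrarily dependent, for example through interference.

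As in [1], channel quality is measured by

$$
\begin{gathered}
B_1=\sum_u\bar p_u\Big(\frac1{\mathcal P_u^{\rm back}}-1\Big),\qquad
B_3=\sum_kp_k\Big(\frac1{\mathcal P_k^{\rm edge}}-1\Big),\\
B_2=\sum_u\sum_{k\in S_u}p_k\Big(\frac1{\mathcal P_u^{\rm back}\mathcal P_k^{\rm edge}}-1\Big).
\end{gathered} \tag{2}
$$

Note that $B_1\le B_2$.

## III. UAV-assisted Unbiased HFL

Let $E$ be the local period, and let the global period $G$ be a multiple of $E$. For a time $t$, we always write

$$
r=G\lfloor t/G\rfloor,\qquad s=E\lfloor t/E\rfloor
$$

for the starts of the current global and local periods. Let $X_u^t$ be the backhaul indicator at time $r+G$, divided by $\mathcal P_u^{\rm back}$. Let $Y_k^t$ be the edge indicator at time $s+E$, divided by $\mathcal P_k^{\rm edge}$. Thus $X^t$ and $Y^t$ are the weights of the next aggregations. Their entries have mean one, and they are independent of each other and of all aggregations completed by time $t$.

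All nodes start from a fixed model $\bar w^0$. (A random start independent of the channels is handled by conditioning.) Iteration $t$ of [1, Algorithm 1] has three steps.

1. Each device sets $w_k^{t+1}=w_k^t-\eta g_k^t$, where $g_k^t=\nabla F_k(w_k^t)$.
2. If $E$ divides $t+1$, each UAV updates its model by (3), and its devices adopt the result.
3. If $G$ divides $t+1$, the BS then updates its model by (4), and all UAVs and devices adopt the result.

$$
\bar v_u\leftarrow\bar v_u+\sum_{k\in S_u}\frac{p_k}{\bar p_u}Y_k^t\,(w_k^{t+1}-\bar v_u), \tag{3}
$$

$$
\bar w\leftarrow\bar w+\sum_u\bar p_uX_u^t\,(\bar v_u-\bar w). \tag{4}
$$

We regard every quantity as a family $Z=(Z_k)$ indexed by devices. A UAV quantity is constant on each cluster, a global quantity is constant in $k$, and products are taken device by device. The cluster and global averages are

$$
(\mathsf UZ)_u=\sum_{k\in S_u}\frac{p_k}{\bar p_u}Z_k,\qquad \mathsf MZ=\sum_kp_kZ_k .
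$$

The gradients of iteration $t$ enter the UAV and BS models through the directions

$$
h^t=\mathsf U(Y^tg^t),\qquad d^t=\mathsf M(X^th^t)=\mathsf M(X^tY^tg^t). \tag{5}
$$

As in [1, Appendix D], the global model is defined at every iteration by

$$
\bar w^{t+1}=\bar w^t-\eta d^t. \tag{6}
$$

Indeed, (3) moves a UAV model by $-\eta$ times the sum of $h^\tau$ over a local period. Hence (4) moves the BS model by $-\eta$ times the sum of $d^\tau$ over a global period, and $\bar w^t$ is the BS model whenever $G$ divides $t$.

The same observation describes the path to the device models at time $t$:

$$
w^t=\bar w^r-\eta\sum_{\tau=r}^{t-1}q^\tau,\qquad
q^\tau=\begin{cases}h^\tau,& r\le\tau<s,\\ g^\tau,& s\le\tau\le t.\end{cases} \tag{7}
$$

Like $r$ and $s$, the directions $q^\tau$ depend on $t$. A device follows its cluster through every completed local period, and follows its own gradient only in the current one. This identity accounts for the benefit of local aggregation.

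## IV. Performance Analysis

### A. Proof of Convergence

We use the four assumptions of [1].

**Assumption 1.** Each $\nabla F_k$ is $L$-Lipschitz. By (1), so are $\nabla f_u$ and $\nabla f$.

**Assumption 2** (upward divergence)**.** For all $w$,
$$\sum_u\bar p_u\|\nabla f_u(w)-\nabla f(w)\|^2\le\epsilon^2.$$

**Assumption 3** (downward divergence)**.** For all $u$ and $w$,
$$\sum_{k\in S_u}\frac{p_k}{\bar p_u}\|\nabla F_k(w)-\nabla f_u(w)\|^2\le\hat\epsilon^2.$$

**Assumption 4.** For all $k$, $u$, and $w$, we have $\|\nabla F_k(w)\|\le A_2$ and $\|\nabla f_u(w)\|\le A_1$.

Assumption 4 is written with expectations in [1]. The two forms agree because the analysis there is for full-batch gradients [1, Section VI]. Our proof does not use $A_1$.

Put $\Delta=f(\bar w^0)-f^*$ and

$$
\begin{gathered}
R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2,\\
Q=\eta^2L^2\big[2G^2A_2^2(B_2+B_3)+5G^2\epsilon^2+E^2\hat\epsilon^2\big].
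\end{gathered}
$$

In this notation, [1, Theorem 3] asserts that, for $\eta<1/(4\sqrt3\,GL)$ and $T\ge1$,

$$
R_T\le\frac{2\Delta}{\eta T}+\Phi+\frac{112}5\big(Q+\eta^2L^2E^2A_2^2B_3\big). \tag{8}
$$

The channel term $\Phi$ takes three forms in the arXiv version of [1].

| Location in [1] | Channel term |
|---|---|
| Derived in the one-step inequality of Appendix D | $\Phi_1=4B_1A_1^2+4B_2A_2^2$ |
| After that inequality is averaged over time | $\Phi_2=4B_1^2A_1^2+4B_2^2A_2^2$ |
| Final displays and statement of Theorem 3 | $\Phi_3=4B_1^2A_1^2+4B_1^2A_2^2$ |

No argument accompanies either change, and both appear to be copying errors. Section V shows that (8) with $\Phi_3$ is false in general. The next theorem covers both of the other forms.

**Theorem 1.** Under Assumptions 1–4, for every $0<\eta\le1/(4GL)$ and $T\ge1$,

$$
R_T\le\frac{2\Delta}{\eta T}+\min\{2B_2,\,B_2^2\}\,A_2^2+22\,Q. \tag{9}
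$$

In particular, (8) holds with $\Phi=\Phi_1$ and with $\Phi=\Phi_2$. It also holds with $\Phi=\Phi_3$ whenever $B_2\le2B_1$.

*Proof:* The proof is in Appendix A. ∎

The theorem rests on one lemma. For a family of random vectors or scalars, define

$$
\|Z\|_*=\Big(\sum_kp_k\,\mathbb E\|Z_k\|^2\Big)^{1/2}.
$$

This is an $L^2$ norm, so it obeys the triangle inequality. By Jensen's inequality, $\mathsf U$ and $\mathsf M$ are contractions for it. An indicator of mean $P$, divided by $P$, has variance $1/P-1$, so (2) becomes

$$
\|X^t-1\|_*^2=B_1,\qquad\|X^tY^t-1\|_*^2=B_2,\qquad\|Y^t-1\|_*^2=B_3. \tag{10}
$$

Denote the global gradient, the mean device gradient, and the channel noise by

$$
a^t=\nabla f(\bar w^t),\qquad m^t=\mathsf Mg^t,\qquad n^t=d^t-m^t=\mathsf M\big((X^tY^t-1)g^t\big).
$$

**Lemma 1.** Let

$$
\delta=2\eta L\Big[G\big(\epsilon+\sqrt{B_2}A_2+\sqrt{B_3}A_2\big)+E\hat\epsilon\Big].
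$$

Under the hypotheses of Theorem 1, every $t<T$ satisfies

$$
\|n^t\|_*\le\sqrt{B_2}A_2,\qquad\|a^t-m^t\|_*\le\delta,\qquad
\eta L\sum_{\tau=r}^t\|q^\tau-m^\tau\|_*\le\delta .
$$

*Proof:* The proof is in Appendix B. ∎

The gradient bound $A_2$ enters $\delta$ only through the channel terms. Bounding each step of (7) directly by Assumption 4 would not prove the theorem, since it would leave a term of order $\eta^2G^2L^2A_2^2$ even with perfect links and identical losses.

### B. Convergence Rate

The term $\Phi$ in (8) does not decrease with $\eta$. The proof of Theorem 1 shows that no such floor is needed.

**Corollary 1.** Fix the losses, channels, and periods, and take $\eta=1/(4GL\sqrt T)$. Under Assumptions 1–4, $R_T=O(T^{-1/2})$. The same rate holds if each $\bar w^t$ is replaced by the model $\bar w^r$ stored at the BS.

*Proof:* Since $\delta=O(\eta)$, inequality (15) in Appendix A gives $R_T\le2\Delta/(\eta T)+O(\eta)$. For the second claim, $\|d^\tau\|_*\le(1+\sqrt{B_2})A_2$ by Lemma 1. Hence (6) gives $\|\nabla f(\bar w^r)-a^t\|_*\le\eta GL(1+\sqrt{B_2})A_2=O(\eta)$. ∎

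## V. Numerical Example

The following exactly solvable instance shows that the printed channel term must be corrected.

**Proposition 1.** There is an instance satisfying Assumptions 1–4 and $\eta<1/(4\sqrt3\,GL)$ for which (8) with $\Phi=\Phi_3$ fails for all large $T$.

*Proof:* Take $E=G=1$ and one UAV with a perfect backhaul. It serves two devices of weight $1/2$, whose links succeed independently with probability $1/2$. Then $B_1=0$ and $B_2=B_3=1$. On the real line, let

$$
f(w)=\begin{cases}w^2/2,&|w|\le1,\\ |w|-1/2,&|w|>1,\end{cases}
\qquad F_1(w)=f(w)-w,\qquad F_2(w)=f(w)+w .
$$

The assumptions hold with $L=A_1=\hat\epsilon=1$, $A_2=2$, and $\epsilon=0$. Start from $\bar w^0=0$ with $\eta=1/2000$. Then $\Delta=\Phi_3=0$ and $Q=17\eta^2$, so the right side of (8) equals

$$
\tfrac{112}5\cdot21\,\eta^2=1.176\times10^{-4}.
$$

If $I_1$ and $I_2$ are the current edge indicators, then

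$$
\bar w^{t+1}=\bar w^t-\eta I_1(\bar w^t-1)-\eta I_2(\bar w^t+1).
$$

This is a convex combination of $\bar w^t$, $1$, and $-1$. The iterates therefore stay in $[-1,1]$, where $f'(w)=w$. Given $\bar w^t=w$, the next iterate has mean $(1-\eta)w$ and variance $\eta^2(w^2+1)/2$. Thus $\mu_t=\mathbb E[(\bar w^t)^2]$ satisfies

$$
\mu_{t+1}=\big(1-2\eta+\tfrac32\eta^2\big)\mu_t+\tfrac12\eta^2 .
$$

It follows that $\mu_t$, and hence $R_T$, tends to $\eta/(4-3\eta)>1.25\times10^{-4}$. ∎

For fixed $T$, both sides of (8) are continuous in the backhaul probability, so the failure persists when that probability is slightly below one. The example also shows that the $O(\eta)$ residual in the proof of Corollary 1 has the correct order in $\eta$.

## VI. Conclusion

The convergence of unbiased HFL can be proved without a separate drift analysis for each tier. Since the last global aggregation, a device's model has taken at most $G$ steps, and at most $E$ of them follow its own gradient. The triangle inequality along this path gives one linear inequality, and a descent step completes the proof. The result is the bound of [1] with its channel term corrected, smaller constants, and a wider range of learning rates.

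## References

[1] R. Zhagypar, N. Kouzayha, H. ElSawy, H. Dahrouj, and T. Y. Al-Naffouri, "UAV-assisted unbiased hierarchical federated learning: Performance and convergence analysis," arXiv:2407.07739, 2024.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019.

[4] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *Proc. AAAI*, 2019.

[5] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020, arXiv:1905.06641.

[6] T. Castiglia, A. Das, and S. Patterson, "Multi-level local SGD for heterogeneous hierarchical networks," arXiv:2007.13819, 2020.

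[7] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022, arXiv:2010.12998.

[8] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," *IEEE Trans. Commun.*, 2021, arXiv:2012.05137.

[9] M. F. Pervej, R. Jin, and H. Dai, "Hierarchical federated learning in wireless networks: Pruning tackles bandwidth scarcity and system heterogeneity," arXiv:2308.01562, 2023.

[10] X. Jiang and H. Zhu, "On the convergence of hierarchical federated learning with partial worker participation," in *Proc. UAI*, PMLR vol. 244, pp. 1797–1824, 2024.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017, arXiv:1507.06970.

## Appendix

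### A. Proof of Theorem 1

Let $\Gamma_t=\frac2\eta\,\mathbb E[f(\bar w^t)-f(\bar w^{t+1})]$, so that $\sum_{t<T}\Gamma_t\le2\Delta/\eta$. Assumption 1 gives $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\|y\|^2$. By (6),

$$
\Gamma_t\ge2\,\mathbb E\langle a^t,d^t\rangle-\eta L\|d^t\|_*^2. \tag{11}
$$

For the constants, Cauchy–Schwarz gives $\delta^2\le4\big(\frac15+\frac12+\frac12+1\big)Q=\frac{44}5Q$. Therefore, for every real $x$,

$$
\delta^2+2\delta x\le\tfrac52\delta^2+\tfrac23x^2\le22\,Q+\tfrac23x^2. \tag{12}
$$

*1) The bound with $2B_2$.* Since $\eta L\le1$, (11) and Lemma 1 give

$$
\Gamma_t\ge\|a^t\|_*^2-\|a^t-d^t\|_*^2\ge\|a^t\|_*^2-\big(\delta+\sqrt{B_2}A_2\big)^2 .
$$

Averaging over $t$ and applying (12) yields

$$
R_T\le\frac{2\Delta}{\eta T}+22\,Q+\tfrac53B_2A_2^2 .
$$

This already proves (8) with the term $\Phi_1$ derived in [1].

*2) The bound with $B_2^2$.* Fix $t$ and let $z^t=\mathsf Mw^t$. Unlike $\bar w^t$, the quantities $z^t$ and $q^r,\dots,q^t$ are determined by the aggregations completed by time $t$, so they are independent of $(X^t,Y^t)$. By (5) and (7),

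$$
d^\tau-\mathsf Mq^\tau=\mathsf M(\xi^\tau q^\tau),\qquad
\xi^\tau=\begin{cases}X^t-1,&r\le\tau<s,\\ X^tY^t-1,&s\le\tau\le t.\end{cases}
$$

Cauchy–Schwarz gives $\|\mathsf M(\xi^\tau q^\tau)\|^2\le\big(\sum_kp_k(\xi^\tau_k)^2\big)\big(\sum_kp_k\|q^\tau_k\|^2\big)$. The two factors are independent, so (10) and $B_1\le B_2$ imply

$$
\|d^\tau-\mathsf Mq^\tau\|_*\le\sqrt{B_2}\,\|q^\tau\|_* .
$$

Now $z^t-\bar w^t=\eta\sum_{\tau=r}^{t-1}(d^\tau-\mathsf Mq^\tau)$ and $n^t=d^t-\mathsf Mq^t$. By the last bound of Lemma 1,

$$
L\big(\|z^t-\bar w^t\|_*+\eta\|n^t\|_*\big)
\le\sqrt{B_2}\,\eta L\sum_{\tau=r}^t\|q^\tau\|_*
\le\sqrt{B_2}\Big(\delta+\eta L\sum_{\tau=r}^t\|m^\tau\|_*\Big). \tag{13}
$$

Given the completed aggregations, $n^t$ has mean zero. Hence $\mathbb E\langle m^t,n^t\rangle=\mathbb E\langle\nabla f(z^t),n^t\rangle=0$. Substituting $d^t=m^t+n^t$ into (11) gives

$$
\begin{aligned}
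\Gamma_t&\ge2\,\mathbb E\langle a^t,m^t\rangle-\eta L\|m^t\|_*^2+2\,\mathbb E\langle a^t-\nabla f(z^t),n^t\rangle-\eta L\|n^t\|_*^2\\
&\overset{\rm(a)}\ge\|a^t\|_*^2-\|a^t-m^t\|_*^2+\tfrac34\|m^t\|_*^2-2L\|n^t\|_*\big(\|z^t-\bar w^t\|_*+\eta\|n^t\|_*\big)\\
&\overset{\rm(b)}\ge\|a^t\|_*^2-\delta^2+\tfrac34\|m^t\|_*^2-2B_2A_2\Big(\delta+\eta L\sum_{\tau=r}^t\|m^\tau\|_*\Big).
\end{aligned} \tag{14}
$$

Here (a) uses $\eta L\le1/4$, Cauchy–Schwarz, and Assumption 1, and (b) uses Lemma 1 and (13).

Average (14) over $t<T$. Each $\|m^\tau\|_*$ occurs in at most $G$ of the inner sums. Applying $\frac34y^2-2cy\ge-\frac43c^2$ with $y=\|m^\tau\|_*$ and $c=\eta GLB_2A_2$, we obtain

$$
R_T\le\frac{2\Delta}{\eta T}+\delta^2+2\delta B_2A_2+\tfrac43(\eta GLB_2A_2)^2. \tag{15}
$$

By (12) and $\eta GL\le1/4$, the right side is at most $2\Delta/(\eta T)+22\,Q+\frac34B_2^2A_2^2$. Together with part 1, this proves (9). The claims about (8) follow by comparing terms, since $22<112/5$. ∎

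### B. Proof of Lemma 1

Since $\mathsf M$ and $\mathsf U$ are contractions, (10) and Assumption 4 give

$$
\|n^\tau\|_*\le\sqrt{B_2}A_2,\qquad
\|h^\tau-\mathsf Ug^\tau\|_*=\big\|\mathsf U\big((Y^\tau-1)g^\tau\big)\big\|_*\le\sqrt{B_3}A_2. \tag{16}
$$

This proves the first claim. Define

$$
D=\max_{0\le t<T}\ \eta L\sum_{\tau=r}^t\big(\|q^\tau-m^\tau\|_*+\|n^\tau\|_*\big), \tag{17}
$$

which is finite because only finitely many channel outcomes are involved. By (6) and (7),

$$
w^t-\bar w^t=-\eta\sum_{\tau=r}^{t-1}(q^\tau-m^\tau-n^\tau),
$$

so $L\|w^t-\bar w^t\|_*\le D$ for every $t<T$.

For $\tau<T$, put $b_k^\tau=\nabla F_k(\bar w^\tau)$, so that $\mathsf Mb^\tau=a^\tau$. By Assumption 1 and contraction,

$$
\|g^\tau-b^\tau\|_*\le D,\qquad\|\mathsf Ug^\tau-\mathsf Ub^\tau\|_*\le D,\qquad\|m^\tau-a^\tau\|_*\le D. \tag{18}
$$

Assumptions 2 and 3 give $\|\mathsf Ub^\tau-a^\tau\|_*\le\epsilon$ and $\|b^\tau-\mathsf Ub^\tau\|_*\le\hat\epsilon$. With (16) and (18), the triangle inequality yields

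$$
\|h^\tau-m^\tau\|_*\le2D+\epsilon+\sqrt{B_3}A_2,\qquad
\|g^\tau-m^\tau\|_*\le2D+\epsilon+\hat\epsilon .
$$

Each sum in (17) has at most $G$ terms, and at most $E$ of them come from the second case of (7). Therefore

$$
D\le\eta L\Big[G\big(2D+\epsilon+\sqrt{B_2}A_2+\sqrt{B_3}A_2\big)+E\hat\epsilon\Big]\le\frac{D+\delta}2 ,
$$

where the last step uses $\eta GL\le1/4$. Thus $D\le\delta$, and the remaining two claims follow from (18) and (17). ∎
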